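# A short proof of order optimality for the fast nonstationary iterated Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract** Bechouat proved that his fast nonstationary iterated Tikhonov method, stopped by the discrepancy principle, has error $O(\delta^{2s/(2s+1)})$ under a Hölder source condition of order $s$. The assumptions are that the parameters decrease to zero, that the partial sums of their inverse squares grow at most geometrically, and that the data do not already satisfy the stopping test. We give a short proof that uses only the mean value theorem and the spectral theorem. The product estimate of Hanke and Groetsch, on which the original proof rests, is obtained by telescoping one elementary inequality. No filter functions, noise-free iterates or interpolation inequalities are needed for the main theorem. The proof yields an explicit constant and removes the restriction linking $s$ to the stopping index.

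**Keywords** Ill-posed problems · Iterated Tikhonov regularization · Discrepancy principle · Error estimates

**Mathematics Subject Classification** 47A52 · 65J20

## 1 Introduction

Let $A\neq0$ be a bounded linear operator between Hilbert spaces $X$ and $Y$. We wish to recover a solution $\widehat x$ of

$$Ax=y \tag{1.1}$$

from data

$$y^\delta=y+\eta,\qquad \|\eta\|\le\delta,\qquad\delta>0. \tag{1.2}$$

When the range of $A$ is not closed, this requires regularization [1]. Many iterative regularization methods have the form

$$x_0^\delta=0,\qquad x_n^\delta=x_{n-1}^\delta+F_nr_{n-1}^\delta,\qquad r_n^\delta=y^\delta-Ax_n^\delta. \tag{1.3}$$

Morozov's discrepancy principle fixes $\tau>1$ and stops at the first index $n^*\ge1$ for which

$$\|r_{n^*}^\delta\|\le\tau\delta. \tag{1.4}$$

The choice $F_n=(A^*A+\alpha_nI)^{-1}A^*$ gives the nonstationary iterated Tikhonov method (NSIT), whose order optimality under (1.4) was established by Hanke and Groetsch [2]. Extensions to Banach spaces and to fractional filters are studied in [3] and [4]. Bechouat [5] added a second term to $F_n$ and obtained the fast method (FNSIT). His main result [5, Theorem 4.4] is the rate $\|\widehat x-x_{n^*}^\delta\|=O(\delta^{2s/(2s+1)})$ for $\widehat x$ in the range of $(A^*A)^s$. It assumes $0<s\le n^*-3/2$, $\|y^\delta\|>\tau\delta$, and the conditions on $\alpha_n$ recalled in Sect. 3.

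The proof in [5] follows the classical plan. It compares the noisy iterates with noise-free ones and bounds their difference through a filter function and a convexity argument. It bounds the noise-free error by the interpolation inequality. Finally, it bounds the stopping index by quoting the estimate

$$\lambda^\nu\prod_{j=1}^n\frac{\alpha_j}{\alpha_j+\lambda}\le c_\nu\Big(\sum_{j=1}^n\alpha_j^{-1}\Big)^{-\nu},\qquad \lambda\ge0,\quad 0<\nu<n, \tag{1.5}$$

which holds when the sums grow at most geometrically [2, Lemma 2.3]. This estimate carries the main difficulty, since it is what gives the rate for arbitrarily large $s$. It is derived in [2] from a study of the maximum in $\lambda$, with separate treatment of $\nu\le1$ and $\nu>1$. Recent work still quotes it from there [6, Lemma 5].

Our proof consists of two observations.

1. Each factor of the product is bounded by the $\nu$-th power of a quotient $w_{j-1}/w_j$, so the product telescopes. This gives the required form of (1.5) for all $\nu>0$ at once, with no maximization, case distinction or induction on $\nu$. The estimate is due to Hanke and Groetsch, but we have not met this derivation of it elsewhere.

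2. The noisy error can be estimated directly. Its high frequencies are controlled by the residual, and its low frequencies grow by a known amount in each step. This splitting is borrowed from the theory of conjugate gradients, which goes back to Nemirovskii [7]. See [1, Lemma 7.11], and also [6, Lemma 7], where it is applied to methods built on NSIT. Here the low frequencies can be handled by the one-step recursion alone.

As usual [1, 2], the stopping index is bounded by examining the last residual that exceeds $\tau\delta$.

Section 2 records the recursions of the method. Section 3 proves the error estimates, and Sect. 4 deduces the main theorem. Section 5 concludes.

## 2 The fast iteration method

Put $T=A^*A$, and let $\lambda$ range over $[0,\|A\|^2]$. For a bounded real Borel function $\varphi$, the spectral theorem gives $A\varphi(T)=\varphi(AA^*)A$ and

$$\|\varphi(T)\|,\ \|\varphi(AA^*)\|\le\sup_\lambda|\varphi(\lambda)|,\qquad \|A\varphi(T)\|=\|\varphi(T)A^*\|\le\sup_\lambda\sqrt\lambda\,|\varphi(\lambda)|. \tag{2.1}$$

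Given positive numbers $\alpha_n$, the FNSIT method is (1.3) with

$$F_n=\theta_n(T)A^*,\qquad \theta_n(\lambda)=\frac1{\lambda+\alpha_n}+\frac{\alpha_n}{(\lambda+\alpha_n)(\lambda+\alpha_n^2)}.$$

As computed in [5],

$$h_n(\lambda):=1-\lambda\theta_n(\lambda)=\frac1{(1+\lambda/\alpha_n)(1+\lambda/\alpha_n^2)}.$$

Thus one FNSIT step consists of two NSIT steps, with parameters $\alpha_n$ and $\alpha_n^2$. With $d_n=\alpha_n^{-1}+\alpha_n^{-2}$, these formulas show that

$$0\le\theta_n(\lambda)\le d_n,\qquad 0\le h_n(\lambda)\le\frac1{1+\lambda d_n}. \tag{2.2}$$

Let $e_n^\delta=\widehat x-x_n^\delta$, so that $r_n^\delta=Ae_n^\delta+\eta$. Substitution in (1.3) gives

$$e_n^\delta=h_n(T)e_{n-1}^\delta-\theta_n(T)A^*\eta,\qquad r_n^\delta=h_n(AA^*)r_{n-1}^\delta. \tag{2.3}$$

We write $f_n=h_1\cdots h_n$ and $f_0=1$.

## 3 Error estimate

Let $\gamma_{n,p}=\sum_{j=1}^n\alpha_j^{-p}$. We adopt the assumptions of [5]:

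**(C1)** The sequence $\alpha_n$ decreases to $0$.

**(C2)** There is $c_0>1$ such that $\gamma_{n,2}\le c_0\gamma_{n-1,2}$ for $n\ge2$.

For example, $\alpha_n=q^n$ with $0<q<1$ satisfies both, with $c_0=1+q^{-2}$. The source condition is

$$\widehat x=T^su,\qquad\|u\|\le\rho,\qquad s>0,\quad\rho>0. \tag{3.1}$$

We measure the progress of the iteration by

$$t_0=\|A\|^{-2},\qquad t_n=t_{n-1}+d_n=t_0+\gamma_{n,1}+\gamma_{n,2}.$$

By (C1), $t_n\to\infty$. By (C2), for $n\ge2$ we have $\alpha_n^{-2}\le c_0\gamma_{n-1,2}\le(c_0\gamma_{n-1,1})^2$, and so $\gamma_{n,1}\le(1+c_0)\gamma_{n-1,1}$. Hence

$$t_n\le c\,t_{n-1}\quad(n\ge1),\qquad\text{where } c=\max\{1+c_0,\ t_1/t_0\}. \tag{3.2}$$

**Lemma 3.1** *Assume (C2). Let $\nu>0$ and $K=1+\nu c^\nu$. Then*

$$\lambda^\nu f_n(\lambda)\le(K/t_n)^\nu\qquad\text{for all } n\ge0 \text{ and } 0\le\lambda\le\|A\|^2.$$

*Proof* Set $w_j=\nu c^\nu+\lambda t_j$. By (3.2), the quotient $w_j/w_{j-1}$ lies in $[1,c]$. On that interval the derivative of $z^\nu$ is at most $\nu c^\nu$. The mean value theorem and (2.2) therefore give

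$$\Big(\frac{w_j}{w_{j-1}}\Big)^\nu\le1+\nu c^\nu\,\frac{\lambda d_j}{w_{j-1}}\le1+\lambda d_j\le\frac1{h_j(\lambda)}. \tag{3.3}$$

Multiplying over $j=1,\dots,n$ yields $f_n(\lambda)\le(w_0/w_n)^\nu$. It remains to note that $w_0\le K$ and $w_n\ge\lambda t_n$. □

From now on, $\nu=s+\tfrac12$ and $K=1+\nu c^\nu$, unless stated otherwise.

**Theorem 3.2** *Assume (C2) and (3.1). For all $n\ge0$ and $\varepsilon>0$,*

$$\|r_n^\delta\|\le\delta+\rho\,(K/t_n)^\nu, \tag{3.4}$$

$$\sqrt\varepsilon\,\|e_n^\delta\|\le\rho\varepsilon^\nu+\varepsilon t_n\delta+\|r_n^\delta\|+\delta. \tag{3.5}$$

*Proof* By (2.3), $r_n^\delta=f_n(AA^*)\eta+Af_n(T)T^su$. Since $0\le f_n\le1$, inequality (3.4) follows from (2.1) and Lemma 3.1.

Let $P$ be the spectral projection of $T$ onto $[0,\varepsilon]$. For the high frequencies,

$$\sqrt\varepsilon\,\|(I-P)e_n^\delta\|\le\|T^{1/2}e_n^\delta\|=\|Ae_n^\delta\|\le\|r_n^\delta\|+\delta.$$

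For the low frequencies, we apply $P$ to the first recursion in (2.3). By (2.1) and (2.2),

$$\|Pe_j^\delta\|\le\|Pe_{j-1}^\delta\|+\sqrt\varepsilon\,d_j\delta.$$

Since $\|Pe_0^\delta\|=\|PT^su\|\le\rho\varepsilon^s$, summation gives $\|Pe_n^\delta\|\le\rho\varepsilon^s+\sqrt\varepsilon\,t_n\delta$. Adding the two parts proves (3.5). □

Inserting (3.4) in (3.5) with $\varepsilon=K/t_n$ gives the a-priori estimate

$$\|e_n^\delta\|\le2\rho\,(K/t_n)^s+3\sqrt{Kt_n}\,\delta.$$

This is $O(\delta^{2s/(2s+1)})$ whenever $t_n\asymp\delta^{-2/(2s+1)}$.

## 4 A-posteriori regularization parameter choice

The following theorem contains [5, Theorem 4.4]. It places no upper bound on $s$.

**Theorem 4.1** *Assume (C1), (C2) and (3.1). Let $\tau>1$ and $\|y^\delta\|>\tau\delta$. Then the discrepancy principle (1.4) stops the FNSIT method at a finite index $n^*$, and*

$$\|\widehat x-x_{n^*}^\delta\|\le(2\tau+cK)\Big(\frac{\rho}{\tau-1}\Big)^{\frac1{2s+1}}\delta^{\frac{2s}{2s+1}}. \tag{4.1}$$

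*Proof* Define $\varepsilon$ by $\rho\varepsilon^\nu=(\tau-1)\delta$. By (3.4), $\|r_n^\delta\|\le\tau\delta$ as soon as $\varepsilon t_n\ge K$. Since $t_n\to\infty$, the index $n^*$ is finite.

We have $\|r_{n^*-1}^\delta\|>\tau\delta$; when $n^*=1$, this is the hypothesis on $y^\delta$. Hence $\varepsilon t_{n^*-1}<K$, and (3.2) gives $\varepsilon t_{n^*}\le cK$. Now (3.5) yields

$$\sqrt\varepsilon\,\|e_{n^*}^\delta\|\le(\tau-1)\delta+cK\delta+\tau\delta+\delta=(2\tau+cK)\delta.$$

Substituting the value of $\varepsilon$ gives (4.1). □

This completes the proof of the main result. The two remarks below are not needed for it. They show that no information about the constants in [5] has been lost.

**Remark 4.2** The constant in (4.1) depends on $\alpha_1$ and $\|A\|$ through $t_1/t_0$. Under the restriction $s\le n^*-3/2$ of [5], this dependence disappears: (4.1) then holds with $c=1+c_0$.

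To see this, take $t_0=0$ and $c=1+c_0$, so that (3.2) and (3.3) hold from index $2$ on. Let $\nu>0$ be arbitrary, $K=1+\nu c^\nu$ and $k=\lceil\nu\rceil$. By (C1), $d_j\ge d_1$ for all $j$. Since also $c^{k-1}\le K$, we have

$$f_k(\lambda)\le(1+\lambda d_1)^{-\nu},\qquad w_k\le\nu c^\nu+c^{k-1}\lambda d_1\le K(1+\lambda d_1).$$

Multiplying (3.3) over $k<j\le n$ gives $f_n\le f_k\,(w_k/w_n)^\nu\le(K/w_n)^\nu$. So Lemma 3.1 holds with these constants whenever $n\ge\nu$.

The proof of (3.5) is unchanged. The proof of (4.1) uses (3.4) only at $n=n^*-1\ge s+\tfrac12$, and uses (3.2) only at $n^*\ge2$. The claim follows.

**Remark 4.3** The a-priori bound [5, Theorem 3.4] can also be recovered with its stated constants. Assume (C1), (C2), (3.1) and $0<s<n$. Assume also $\alpha_1\le1$, which ensures the inequality $\gamma_{n,1}\le\gamma_{n,2}$ used in [5]. Then

$$\|e_n^\delta\|\le\rho\,\big(2s(1+c_0)^{\max\{1,s\}}\big)^s\,\gamma_{n,2}^{-s}+\sqrt{2\gamma_{n,2}}\,\delta. \tag{4.2}$$

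Indeed, take $t_0=0$, so that $\gamma_{n,2}\le t_n\le2\gamma_{n,2}$. By (2.3), $e_n^\delta=f_n(T)\widehat x-g_n(T)A^*\eta$, where $g_0=0$ and $g_n=h_ng_{n-1}+\theta_n$. Induction gives $0\le g_n\le t_n$ and $\lambda g_n=1-f_n\le1$. By (2.1), the noise term has norm at most $\sqrt{t_n}\,\delta$.

For $s>1$, the first term is bounded by Remark 4.2 with $\nu=s$, because $K=1+sc^s\le2sc^s$. For $s\le1$, we use $f_n\le(1+\lambda t_n)^{-1}$ and the concavity bound $(\lambda t_n/s)^s\le1+\lambda t_n$ to obtain $\lambda^sf_n\le(s/t_n)^s$. This proves (4.2).

## 5 Conclusion

Under (C1), (C2), the source condition and $\|y^\delta\|>\tau\delta$, the order optimality of FNSIT with the discrepancy principle follows from the telescoping inequality (3.3) and one spectral cut. The method enters the proof of Theorem 4.1 only through the bounds (2.2) and the growth of $t_n$. With $d_n=\alpha_n^{-1}$, the same argument therefore proves the order optimality theorem of Hanke and Groetsch for NSIT with a bounded operator, provided $\gamma_{n,1}\to\infty$ and the ratios $\gamma_{n,1}/\gamma_{n-1,1}$ are bounded.

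## References

1. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
2. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
3. Jin, Q., Zhong, M.: Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms. Numer. Math. **127**, 485–513 (2014)
4. Bianchi, D., Buccini, A., Donatelli, M., Serra-Capizzano, S.: Iterated fractional Tikhonov regularization. Inverse Probl. **31**, 055005 (2015)
5. Bechouat, T.: A fast iterative regularization method for ill-posed problems. Calcolo **62**, 1 (2025)
6. Kindermann, S.: Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389 (2026)
7. Nemirovskii, A.S.: The regularizing properties of the adjoint gradient method in ill-posed problems. USSR Comput. Math. Math. Phys. **26**(2), 7–16 (1986)
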